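\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\def\R{\mathbb{R}}
\def\cP{\mathcal{P}}
\def\cN{\mathcal{N}}
\def\cZ{\mathcal{Z}}
\def\hth{\hat\theta}
\def\hP{\hat P}

\begin{document}

\title{\bf Calibration Is Locally Universal for Smooth Lossless Federated Estimation, and $2p$ Rounds Suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sites that cannot pool patient records often seek a lossless algorithm, which returns the pooled estimate exactly from a few rounds of aggregated data. Such algorithms have been found one estimator at a time. We determine what further rounds or more ingenious summaries can add, for regular roots of $p$ estimating equations with site-specific terms and for continuously differentiable real-valued messages. Near generic data, every lossless protocol can be replaced by one that consists only of calibration steps, uses no additional rounds, ends within $2p$ rounds, and sends at most $p$ times as many numbers. The bound $2p$ holds for any number of sites and is attained. A dichotomy follows for analytic sample-mean equations with continuous records and fixed site weights. Near any distribution outside a nowhere dense set, either one fixed calibration protocol is lossless at all sample sizes, or every lossless protocol makes some site send a number of values proportional to its sample size. We also study the bias-reduced doubly robust estimator for indirect comparisons of single-arm trials. With main-effect working models in continuous covariates, analytic links and a nonpolynomial weight link, it has a lossless protocol of bounded size if and only if the outcome link is a polynomial.
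\end{abstract}

\section{Introduction}
\label{sec:intro}

Evidence on competing treatments is often held by sponsors or hospitals that will release only aggregated data. Each release may need its own approval, so the number of communication rounds matters as much as the size of the messages. An algorithm is called \emph{lossless} if its output equals the estimate that would be computed from the pooled records. All statistical guarantees of the pooled analysis then carry over unchanged.

\citet{zhu2025} obtained such an algorithm for networks of single-arm trials. Their distributed augmented calibration weighting (DAC) method takes two rounds: the sites first exchange covariate moments, and each then solves a calibration equation against the moments it has received. This construction is not explained by sufficiency. The function $\gamma\mapsto\sum_i\exp(\gamma^TX_i)X_i$ that enters the calibration equation has no smooth summary of fixed dimension, yet only a few numbers leave the site. The same authors proposed a bias-reduced version with generalized linear working models. Its equations couple the sites nonlinearly, and they left its communication-efficient computation open.

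Their work raises a general question. If a second round can overcome the absence of a sufficient summary, a tenth round or a different kind of message might overcome much more. We show that this power has a definite limit, and that calibration already exhausts it. Throughout, messages are continuously differentiable real-valued functions, and the estimator is a regular root of $p$ estimating equations.

We make three contributions. First, we prove a normal form (Theorem~\ref{thm:main}). Near generic data, a lossless protocol with $R$ rounds can be replaced by one with at most $\min(R,2p)$ rounds, in which a site only ever equates its own estimating function to a public target and reports the root. A site that originally sent $r$ numbers reports at most $r$ roots. An example shows that $2p$ cannot be lowered (Proposition~\ref{prop:tight}).

Second, we show that there is no intermediate cost (Theorem~\ref{thm:gap}). For analytic sample-mean equations with continuous records and fixed site weights, the estimator has a \emph{depth} in $\{0,\dots,2p,\infty\}$, which is locally constant outside a nowhere dense set of distributions. If the depth is finite, that many rounds and a fixed number of messages suffice locally, at all sample sizes. With fewer rounds than the depth, some site with $n$ records must send at least $n/(2p)-1$ numbers. Allowing $\log n$ or $\sqrt n$ numbers therefore does not help.

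Third, we settle the exact version of the computational question of \citet{zhu2025} for main-effect working models with analytic links and a nonpolynomial weight link (Theorem~\ref{thm:br}). Polynomial outcome links need at most two rounds. For all other outcome links, including the logistic, probit and log links, exact computation needs communication linear in the sample size, however many rounds are used.

\subsection{Related Work}

One-round lossless algorithms exist when the pooled criterion depends on finitely many local sums, as in linear mixed models \citep{luo2022,hanada2026}. Classical theory ties such summaries of a likelihood to exponential families \citep{koopman1936}, but does not address interaction. For other models, approximations to the pooled fit have been built from surrogate likelihoods \citep{jordan2019,duan2020}, higher-order expansions \citep{montagnani2026} and pseudo-data that match published summaries \citep{limpoco2024}. \citet{vazquez2026} count the rounds used by particular weighted estimators, and \citet{mailis2026} describe a class of federated programs that factor through a shared state of fixed dimension. These works analyze specified procedures or classes of programs, whereas our results range over all smooth protocols. The ingredients of our normal form are familiar ones: calibration \citep{deville1992,signorovitch2010}, surrogate equations and pseudo-data. What we add is the proof that nothing else is needed.

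The model of differentiable messages is due to \citet{abelson1980}; see also \citet{luo1993} and \citet{grigoriev2008}. The closest earlier result is that of \citet{luo1991}. They showed that two parties need $n$ messages to find a root of $\sum_{i<n}(x_i+y_i)t^i=0$, which Abelson's rank bound does not detect. Our analysis of the level sets of a transcript follows this line of work. For Boolean functions, short certificates yield short protocols \citep{aho1983}. A root also has a short certificate, namely the root together with the local function values, but the example of \citet{luo1991} shows that a short smooth protocol need not exist. Theorem~\ref{thm:main} shows that the dimension of the root still controls the number of rounds. We know of no earlier result of this kind. Our extremal example is a statistical form of pointer chasing \citep{nisan1993}, and the passage from one sample size to all uses a dimension count in the manner of \citet{sontag2002}.

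\subsection{Overview of the Paper}

Section~\ref{sec:prelim} defines the estimators and protocols. Section~\ref{sec:cal} describes calibration protocols, and Section~\ref{sec:br} recalls the bias-reduced estimator. The theorems are stated in Section~\ref{sec:theory} and discussed in Section~\ref{sec:conc}. All proofs are in the Supplementary Material (SM) that follows.

\section{Preliminaries}
\label{sec:prelim}

There are $K\ge2$ sites. Site $k$ holds a data vector $z_k\in\R^{N_k}$, and we write $z=(z_1,\dots,z_K)$. Any discrete variables are held fixed. The pooled estimator $\hth(z)\in\R^p$ solves
\begin{equation}\label{eq:ee}
\sum_{k=1}^K A_k(\theta,z_k)=0 .
\end{equation}
The functions $A_k$ take values in $\R^p$. They may differ across sites, as they do when one trial supplies the outcomes and another supplies the target population.

\begin{assumption}[Regular root]\label{as:root}
Each $A_k$ is $C^1$ on an open set. On an open set $U$ of data, $\hth$ is a continuous solution of \eqref{eq:ee} at which $J(z)=\sum_k\partial_\theta A_k(\hth(z),z_k)$ is nonsingular.
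\end{assumption}

The quantity to be reported is $\tau(\hth)$, where $\tau$ is a given $C^1$ map. It may be the whole vector or a single coordinate. A treatment effect or a variance component computed from fitted nuisance parameters is covered by appending its defining equation to \eqref{eq:ee}.

A \emph{protocol} proceeds in $R$ rounds. In each round, every site posts a prescribed number of real values, possibly none. Each value is a function of that site's data and of the values posted in earlier rounds, which a coordinating center relays to all sites. The list of posted values is the \emph{transcript}, and $r_k$ denotes the total number posted by site $k$. The protocol is \emph{lossless} on a set of data if, on that set, $\tau(\hth)$ is a function of the transcript. Under this convention DAC has two rounds.

\begin{assumption}[Smooth messages]\label{as:smooth}
Every posted value is a $C^1$ function, on an open domain, of the sender's data and the earlier transcript.
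\end{assumption}

Some such condition is necessary, since the digits of one real number can encode a whole data set. Our lower bounds need it only on one nonempty open set of data, however small. They therefore also cover protocols that branch finitely often on the signs of continuous statistics.

We ask two questions.
\begin{enumerate}[label=(Q.\arabic*)]
\item\label{q1} Which kinds of messages, and how many rounds, can be useful in a lossless protocol?
\item\label{q2} How can the required communication grow with the sample sizes?
\end{enumerate}
For \ref{q2} we specify how the equations depend on the sample. Write $Pf=\int f\,dP$.

\begin{assumption}[Analytic sample means]\label{as:an}
The vector $z_k$ consists of $n_k$ records $\zeta_{k1},\dots,\zeta_{kn_k}$ in a connected open subset $\cZ_k$ of a Euclidean space. With $\hP_k$ their empirical distribution, $A_k(\theta,z_k)=\hP_k\psi_k(\theta,\cdot)$. The function $\psi_k$ is real analytic on a neighborhood of $\bar\Theta\times\cZ_k$, where $\Theta\subset\R^p$ is a bounded open ball.
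\end{assumption}

Site weights, such as allocation proportions, are absorbed into $\psi_k$ and are thus held fixed as the sample sizes vary. We consider tuples $P=(P_1,\dots,P_K)$ of distributions with $\int\|\psi_k(\cdot,\zeta)\|_{C^1(\bar\Theta)}\,dP_k(\zeta)<\infty$, under the pseudometric
\[
\max_k\|P_k\psi_k-Q_k\psi_k\|_{C^1(\bar\Theta)} .
\]
Let $\cP$ be the open set of tuples for which $\sum_kP_k\psi_k$ has exactly one zero $\theta(P)$ in $\bar\Theta$, and this zero is interior with a nonsingular Jacobian. Under Assumption~\ref{as:an} we take $\hth=\theta(\hP)$. For independent sampling from $P$, the strong law in the separable Banach space $C^1(\bar\Theta)$ gives $\hP\to P$ almost surely.

\section{Distributed Calibration Protocols}
\label{sec:cal}

Let $s$ be the transcript of the earlier rounds. In a \emph{calibration step}, site $k$ posts the solution $\vartheta\in\R^p$ of
\begin{equation}\label{eq:cal}
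A_k(\vartheta,z_k)=b(\vartheta,s),
\end{equation}
where $b$ is a public $C^1$ function. The solution is sought in a public closed ball, in which it is required to be unique, interior and regular. A \emph{calibration protocol} consists only of such steps, and its output is a $C^1$ function of the transcript. A site may take several steps in one round.

Entropy balancing has the form \eqref{eq:cal}, with $b$ the covariate moments of another trial. So does a surrogate likelihood equation, with $-b$ an approximation to the scores of the other sites.

The targets that we use come from pseudo-data. A \emph{pseudo-data map} $\sigma=(\sigma_1,\dots,\sigma_K)$ is a public $C^1$ rule that turns a transcript $s$ into an artificial data set that would have produced $s$. Each step has its own map, and the procedure is as follows.

\begin{quote}
\textbf{Algorithm 1: calibration against pseudo-data.}
\begin{enumerate}[label=\arabic*.]
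\item In each round, and for each of its steps, site $k$ posts the root of
\[
A_k(\vartheta,z_k)+\sum_{j\ne k}A_j(\vartheta,\sigma_j(s))=0 .
\]
\item The center appends these roots to $s$ and relays them.
\item After the last round, the center reports $\tau\{\hth(\sigma(s))\}$ for a final pseudo-data map $\sigma$.
\end{enumerate}
\end{quote}

\begin{remark}
A calibration protocol touches the data only through the functions $\theta\mapsto A_k(\theta,z_k)$. Under Assumption~\ref{as:an} it can therefore be run on samples of any size, or on distributions, by substituting $P_k\psi_k$ for $A_k$.
\end{remark}

\section{Distributed Bias-Reduced Estimation}
\label{sec:br}

Consider two single-arm trials. Site 1 observes covariates $X\in\R^d$, $d\ge1$, and outcomes $Y$ under the treatment of interest. Site 2 supplies the target population. Let $g=(1,X^T)^T$ and $q=d+1$. The working models for the outcome and the weights are $h_m(\beta^Tg)$ and $h_w(\gamma^Tg)$. As in \citet{zhu2025}, we call $h_m$ and $h_w$ the links. With $\kappa=n_1/n_2$, define
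\begin{equation}\label{eq:L}
L(\beta,\gamma)=\hP_2h_m(\beta^Tg)+\kappa\hP_1\bigl[h_w(\gamma^Tg)\{Y-h_m(\beta^Tg)\}\bigr].
\end{equation}
For this target population and these bases, the estimating equations of \citet{zhu2025}, which follow the principle of \citet{vermeulen2015}, are
\begin{equation}\label{eq:br}
\partial_\beta L=0,\qquad\partial_\gamma L=0 .
\end{equation}
The bias-reduced DAC estimator of the mean potential outcome in population 2 is $\hat\mu=L(\hat\beta,\hat\gamma)$.

\begin{assumption}[Links and identification]\label{as:br}
The links are real analytic on $\R$. On an open set $U$ of data, $(\hat\beta,\hat\gamma)$ is a continuous solution of \eqref{eq:br} at which the Hessian of $L$ and its mixed block $-\kappa\hP_1\{h_m'(\hat\beta^Tg)h_w'(\hat\gamma^Tg)gg^T\}$ are nonsingular.
\end{assumption}

The mixed block is nonsingular whenever both links have positive derivatives and the design at site 1 has full rank. Under a correct outcome model, the $\gamma\gamma$ block has mean zero at the true $\beta$. The population Hessian is then nonsingular as soon as its mixed block is.

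For continuous outcomes, put $n_*=\min(n_1,n_2)$. For binary outcomes we fix the outcome vector, so that $U$ is an open set of covariate values. In that case $n_*$ is the smallest of $n_2$ and the numbers of events and non-events at site 1.

\section{Communication Properties}
\label{sec:theory}

Our main theorem answers \ref{q1}.

\begin{theorem}[Universality of calibration]\label{thm:main}
Under Assumptions~\ref{as:root} and~\ref{as:smooth}, suppose that an $R$-round protocol, in which site $k$ posts $r_k$ values, is lossless on $U$. Then every nonempty open subset of $U$ contains a nonempty open set on which some instance of Algorithm~1 is lossless, with at most
\[
\min(R,2p)\ \text{rounds}
\]
and at most $r_k$ calibration steps in total at site $k$, for every $k$. In particular, site $k$ posts at most $pr_k$ values.
\end{theorem}

\begin{remark}
The theorem does not require the $A_k$ to be sample means. It covers, for example, partial likelihood scores stratified by site. Nuisance parameters that a site can profile out by itself do not count toward $p$. For $p=1$, two rounds suffice with no increase in the number of posted values.
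\end{remark}

The proof tracks the directions in which each site could still move $\hth$ without changing the transcript. A calibration step replaces an arbitrary message by an evaluation of the sender's estimating function at a point that the sender still regards as a possible value of $\hth$. A new round is needed only when some site's set of possible values loses a dimension. A potential function shows that this happens in at most $2p$ rounds, whatever the number of sites.

The bound is attained. Take $K=2$ and records $\zeta\in(0,\infty)^p$, and consider the equations
\begin{equation}\label{eq:chain}
\hP_1\exp(\theta_a\zeta^{(a)})=\hP_2\exp(\theta_{a-1}\zeta^{(a)}),\qquad a=1,\dots,p,
\end{equation}
where $\theta_0=1$ and $\zeta^{(a)}$ is the $a$th coordinate of $\zeta$.

\begin{proposition}[Sharpness]\label{prop:tight}
Equations \eqref{eq:chain} have a unique root, which is regular. It can be computed in $2p$ rounds with one posted value per round. Under Assumption~\ref{as:smooth}, any protocol with fewer than $2p$ rounds that is lossless for $\hth_p$ on a nonempty open set has $r_k\ge n_k$ for some $k$.
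\end{proposition}

For $p\ge2$, neither site in this example has a smooth summary of fixed dimension that determines its estimating function. Lossless computation is therefore possible well beyond the reach of sufficient statistics.

Theorem~\ref{thm:main} concerns a neighborhood of one data set. Under Assumption~\ref{as:an}, we show that a short calibration protocol that works there also works on a whole neighborhood of distributions, and hence at every sample size. Define the \emph{depth} $\delta(P)$ as the least $R\le2p$ such that some $R$-round calibration protocol returns $\tau(\theta(Q))$ for all $Q$ in a neighborhood of $P$. Set $\delta(P)=\infty$ if there is no such $R$. The next theorem answers \ref{q2}.

\begin{theorem}[Bounded or linear communication]\label{thm:gap}
Under Assumptions~\ref{as:smooth} and~\ref{as:an}, every $P$ in a dense open subset of $\cP$ has a neighborhood $\cN\subset\cP$ on which $\delta$ is constant and the following statements hold.
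\begin{enumerate}[label=(\arabic*)]
\item If $\delta(P)<\infty$, one calibration protocol, with $\delta(P)\le2p$ rounds and a fixed number of posted values, is lossless for all samples of all sizes with $\hP\in\cN$. Under independent sampling from $P$, it is almost surely lossless for all sufficiently large samples.
\item Fix any sample sizes. Suppose that a protocol has fewer than $\delta(P)$ rounds and is lossless on a nonempty open set of data with $\hP\in\cN$. Then
\[
r_k\ge\frac{n_k}{2p}-1\quad\text{for some }k .
\]
If $\delta(P)=\infty$, this holds for any finite number of rounds.
\end{enumerate}
\end{theorem}

Posting all records also costs $O(n_k)$ values, so the order in statement (2) is exact when the sample sizes are comparable.

We now return to the bias-reduced estimator. The lower bounds below hold on every nonempty open subset of $U$, and the protocol is required to report only the scalar $\hat\mu$.

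\begin{theorem}[Bias-reduced DAC]\label{thm:br}
Under Assumptions~\ref{as:smooth} and~\ref{as:br}, the following statements hold for continuous or binary outcomes.
\begin{enumerate}[label=(\arabic*)]
\item If $h_m$ is a polynomial of degree $e$, then two rounds and $\binom{d+e}{e}$ posted values suffice to solve \eqref{eq:br} and report $\hat\mu$ exactly.
\item If neither $h_m$ nor $h_w$ is a polynomial, then every protocol that is lossless for $\hat\mu$ on a nonempty open subset of $U$ satisfies
\begin{equation}\label{eq:lb}
\max(r_1,r_2)\ge\frac{n_*}{4(d+1)}-1,
\end{equation}
whatever its number of rounds.
\item If $h_m(u)=u$ and $h_w=\exp$, then \eqref{eq:lb} holds for every one-round protocol that is lossless for $\hat\mu$ on such a set.
\end{enumerate}
\end{theorem}

Statement (3) shows that the two rounds used by \citet{zhu2025} for linear outcome models are minimal among lossless protocols of bounded size. Statement (2) shows that their algorithm has no exact counterpart of bounded size for a logistic outcome model with log-linear weights. Both bounds persist in a larger network, because the data of the remaining sites can be held fixed.

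\begin{remark}
If $h_w$ is affine, two rounds suffice for any outcome link. Indeed, $\partial_\gamma L=0$ then determines $\hat\beta$ at site 1 and makes the second term of \eqref{eq:L} vanish. We do not treat polynomial weight links of degree at least two combined with a nonpolynomial outcome link.
\end{remark}

\section{Conclusion}
\label{sec:conc}

For regular estimating equations and smooth messages, the local design of a lossless algorithm reduces to choosing at most $2p$ rounds of calibration targets. For analytic sample means and generic distributions, if no such choice works, then exactness costs as much in order as posting a site's records. In that case one must change the estimator or accept an approximation. The bias-reduced estimator with a logistic outcome model faces exactly this choice.

These conclusions have limits. Theorems~\ref{thm:main} and~\ref{thm:gap} are local existence results: the calibration targets depend on the neighborhood, and we give no efficient procedure for finding them. The exceptional set in Theorem~\ref{thm:gap} may contain distributions of interest, and we have not shown that the depth takes a single value outside it. The lower bounds concern exact equality and do not exclude accurate approximations with short messages. Finally, a bound on the number of posted values is not a formal privacy guarantee.

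\newpage
\begin{center}{\Large\bf Supplementary Material}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Notation and Preliminary Lemmas}

\paragraph{Shrinking.}
A \emph{box} is a product of nonempty open subsets of the sites' data spaces. The rank of a continuous matrix function is lower semicontinuous. Every nonempty open set therefore contains a box on which finitely many given continuous matrix functions have constant rank. We call passing to such a box \emph{shrinking}. Since
\[
\dim B(\ker C)=\operatorname{rank}\begin{pmatrix}C\\B\end{pmatrix}-\operatorname{rank}C ,
\]
shrinking also makes dimensions of this form constant. Two nested families of subspaces with constant dimensions are equal either everywhere on the box or nowhere. Each proof shrinks only finitely often.

\paragraph{The rank theorem.}
Let $T$ be a $C^1$ map of constant rank near $z^\circ$, and let $T^\flat$ be a maximal set of its components whose differentials are independent at $z^\circ$. We use three standard facts, valid on a sufficiently small neighborhood of $z^\circ$.
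\begin{itemize}
\item The value of $T^\flat$ determines that of $T$.
\item The level sets of $T$ are $C^1$ manifolds with tangent spaces $\ker dT$.
\item There is a $C^1$ map $\sigma$, defined on an open neighborhood of $T(z^\circ)$, with $\sigma(T(z^\circ))=z^\circ$ and $T(\sigma(T(z)))=T(z)$. We call it a \emph{section through} $z^\circ$.
\end{itemize}
In particular, if a $C^1$ function is determined by $T$, its differential vanishes on $\ker dT$.

\paragraph{Invisible directions.}
Let $s=s(z)$ be the transcript of a protocol. Let $V_k(s)\subset\R^{N_k}$ be the common kernel of the partial derivatives, with respect to $z_k$, of the message functions of site $k$. In these derivatives the earlier transcript is held fixed. The subspace depends on the data point, and we write $V_k(s;z)$ when necessary. For two protocols run side by side, $V_k(s,s')=V_k(s)\cap V_k(s')$.

\begin{lemma}\label{lem:rect}
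On a box where the protocol is defined, the following hold.
\begin{enumerate}[label=(\alph*)]
\item $\ker ds=\bigoplus_kV_k(s)$, and the codimension of $V_k(s)$ is at most the number of values posted by site $k$.
\item $V_k(s;z)$ depends on $z$ only through $z_k$ and the transcript of the rounds before the last.
\item If $s(z)=s(z')$, then any data set that takes each site's component from either $z$ or $z'$ has the same transcript.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $v=(v_1,\dots,v_K)$ is annihilated by the differentials of all earlier messages. By the chain rule, the differential of a new message $f$ from site $k$ then takes the value $\partial_{z_k}f\,v_k$ on $v$. Induction on the rounds gives (a). Part (b) holds because the message functions of site $k$ have no other arguments. For (c), if the earlier transcripts agree, then each site has the same arguments as in one of the two original runs, and so posts the same values.
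\end{proof}

Put $D_k(\theta,z_k)=\partial_{z_k}A_k(\theta,z_k)$ and define subspaces of $\R^p$ by
\[
F_k(s)=D_k(\hth(z),z_k)V_k(s),\qquad G_k(s)=\sum_{j\ne k}F_j(s).
\]
Implicit differentiation of \eqref{eq:ee} gives $d\hth(v)=-J^{-1}\sum_kD_kv_k$. By Lemma~\ref{lem:rect}(a),
\begin{equation}\label{eq:image}
d\hth(\ker ds)=J^{-1}\sum_kF_k(s),\qquad d\hth\bigl(\ker d(z_k,s)\bigr)=J^{-1}G_k(s).
\end{equation}
Thus $G_k(s)$ describes what site $k$ does not yet know about $\hth$.

\begin{lemma}[Exchange]\label{lem:ex}
Let $T$ and $H$ be $C^1$ maps, with $T$ a subvector of $H$. Suppose that $T$, $H$, $(T,\hth)$ and $(H,\hth)$ have constant rank on a neighborhood $O$ of $z^\circ$, and that $d\hth(\ker dH)=d\hth(\ker dT)$ there. Then for all $z,z'$ sufficiently close to $z^\circ$ with $T(z)=T(z')$, there is $z''\in O$ such that
\[
H(z'')=H(z),\qquad\hth(z'')=\hth(z').
\]
\end{lemma}

\begin{proof}
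Choose a linear map $\Pi$ on $\R^p$ that sends $d\hth(\ker dT)$ at $z^\circ$ isomorphically onto a Euclidean space. At $z^\circ$ the map $(T,\Pi\hth)$ has the same rank as $(T,\hth)$. By the rank theorem, there is a neighborhood $O_1\subset O$ of $z^\circ$ on which $(T,\Pi\hth)$ determines $\hth$ and $H^\flat$ determines $H$.

By hypothesis, $\Pi\,d\hth$ is surjective on $\ker dH$ at $z^\circ$. Hence $(H^\flat,\Pi\hth)$ is a submersion at $z^\circ$, and the image of $O_1$ contains a neighborhood of its value there. For $z,z'$ close to $z^\circ$ we can therefore choose $z''\in O_1$ with $H^\flat(z'')=H^\flat(z)$ and $\Pi\hth(z'')=\Pi\hth(z')$. Then $H(z'')=H(z)$, so $T(z'')=T(z)=T(z')$. It follows that $\hth(z'')=\hth(z')$.
\end{proof}

\begin{lemma}[Potential]\label{lem:pot}
For subspaces $F_1,\dots,F_K$ of $\R^p$, let $G_k=\sum_{j\ne k}F_j$ and
\[
\Phi=\dim\sum_kF_k+\dim\bigcap_kG_k\in\{0,\dots,2p\}.
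\]
Replace each $F_k$ by one of its subspaces. If some $G_k$ becomes strictly smaller, then $\Phi$ strictly decreases.
\end{lemma}

\begin{proof}
Let $F=\sum_kF_k$ and $G=\bigcap_kG_k$. The natural map $F\to\bigoplus_kF/G_k$ has kernel $G$. It is surjective, because $F_k$ maps onto the $k$th summand and to zero in the others. Hence
\[
\sum_k\dim G_k=(K-1)\dim F+\dim G .
\]
None of these dimensions can increase. If the left side decreases, so does $\dim F$ or $\dim G$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

Let $M^t$ be the transcript of the first $t$ rounds of the given protocol, with $M^0$ empty. We build the calibration protocol round by round. The transcripts $M^t$ are used only in the analysis and are never sent.

Let $s$ be the transcript of the completed calibration rounds. Let $s^+$ consist of $s$ and the steps placed so far in the current round. The \emph{deficit} of site $k$ relative to $M^t$ is
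\[
c_k=\dim V_k(s^+)-\dim V_k(s^+,M^t)\ge0 .
\]

\begin{lemma}[One calibration step]\label{lem:step}
Suppose that, on a nonempty open set,
\begin{equation}\label{eq:hyp}
G_k(s,M^{t-1})=G_k(s)\quad\text{and}\quad F_k(s^+,M^t)\ne F_k(s^+).
\end{equation}
Then on a nonempty open subset, one further step of Algorithm~1 at site $k$ in the current round lowers $c_k$ by at least one. The subspaces $V_j(s^+)$ and $V_j(s^+,M^t)$ for $j\ne k$ are unchanged.
\end{lemma}

\begin{proof}
Shrink to a box $O$ on which all the relevant ranks are constant. Fix $z^\circ\in O$ and a section $\sigma$ of $s$ through $z^\circ$. For $z$ near $z^\circ$, define $z'$ by
\[
z'_k=z_k,\qquad z'_j=\sigma_j(s(z))\quad(j\ne k).
\]
Then $z'\to z^\circ$ as $z\to z^\circ$, and $s(z')=s(z)$ by Lemma~\ref{lem:rect}(c).

Add the step of Algorithm~1 that uses $\sigma$ and a small ball around $\hth(z^\circ)$. Since $J(z^\circ)$ is nonsingular, for $z$ near $z^\circ$ the root in this ball is unique, interior and regular, and it equals $\vartheta=\hth(z')$. Its partial derivative in $z_k$, with $s$ fixed, is $-J(z')^{-1}D_k(\vartheta,z_k)$. The step therefore intersects both $V_k(s^+;z)$ and $V_k(s^+,M^t;z)$ with $\ker D_k(\vartheta,z_k)$. It changes no message function of another site.

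Apply Lemma~\ref{lem:ex} with $T=(z_k,s)$ and $H=(z_k,s,M^{t-1})$. Its hypothesis follows from \eqref{eq:image} and the first part of \eqref{eq:hyp}. We obtain $z''\in O$ that shares $z_k$, $s$ and $M^{t-1}$ with $z$ and has $\hth(z'')=\vartheta$. By Lemma~\ref{lem:rect}(b), the subspaces $V_k(s^+)$ and $V_k(s^+,M^t)$ are the same at $z''$ as at $z$. Consequently,
\[
D_k(\vartheta,z_k)V_k(s^+;z)=F_k(s^+;z''),\qquad
D_k(\vartheta,z_k)V_k(s^+,M^t;z)=F_k(s^+,M^t;z'').
\]
By rank--nullity, the step lowers $c_k$ by $\dim F_k(s^+;z'')-\dim F_k(s^+,M^t;z'')$. This is at least one by the second part of \eqref{eq:hyp}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work inside the given open subset of $U$, and shrink whenever a new subspace is introduced. We maintain a calibration transcript $s$ and an index $t_0$ such that
\begin{equation}\label{eq:inv}
F_k(s)=F_k(s,M^{t_0})\quad\text{for all }k .
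\end{equation}
Initially $s$ is empty and $t_0=0$. Let $\Phi(s)$ be the potential of $F_1(s),\dots,F_K(s)$. We stop if $t_0=R$ or $\Phi(s)=0$.

\emph{Constructing a round.} Otherwise, let $t$ be the first index in $\{t_0+1,\dots,R\}$ at which $G_k(s,M^t)\ne G_k(s)$ for some $k$. Let $t=R$ if there is none. By \eqref{eq:inv} and this choice, $G_k(s,M^{t-1})=G_k(s)$ for all $k$.

Open a new round. As long as $F_k(s^+,M^t)\ne F_k(s^+)$ for some $k$, add the step given by Lemma~\ref{lem:step}. The deficits are nonnegative integers, so this process ends. At that point
\begin{equation}\label{eq:after}
F_k(s^+)=F_k(s^+,M^t)\subset F_k(s,M^t)\quad\text{for all }k .
\end{equation}
Replace $(s,t_0)$ by $(s^+,t)$. This restores \eqref{eq:inv}.

\emph{Counting rounds.} The index $t_0$ increases in each round, so there are at most $R$ rounds. Suppose that a round has $t<R$. Then \eqref{eq:after} gives $G_k(s^+)\subset G_k(s,M^t)\subsetneq G_k(s)$ for some $k$, and $\Phi$ decreases by Lemma~\ref{lem:pot}. A round is opened only when $1\le\Phi\le2p$, and every round except possibly the last has $t<R$. The values of $\Phi$ at the openings are thus distinct, so there are at most $2p$ rounds.

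\emph{Counting steps.} The deficit $c_k$ starts at zero. Advancing from $M^{t_0}$ to $M^t$ raises it by at most the number of values that site $k$ posts in rounds $t_0+1,\dots,t$. Each step at site $k$ lowers it by at least one, and steps at other sites do not affect it. Since $c_k\ge0$, site $k$ takes at most $r_k$ steps in total.

\emph{Losslessness.} On stopping, $F_k(s)=F_k(s,M^R)$ for all $k$. This is \eqref{eq:inv} if $t_0=R$, and both sides are zero if $\Phi(s)=0$. By \eqref{eq:image},
\[
d\hth(\ker ds)=d\hth\bigl(\ker d(s,M^R)\bigr)\subset d\hth(\ker dM^R)\subset\ker d\tau ,
\]
where the last inclusion holds because $M^R$ determines $\tau(\hth)$. Hence $(s,\tau\circ\hth)$ has the same constant rank as $s$. Near any point of the final box, $s$ therefore determines $\tau(\hth)$. With a section $\sigma$ of $s$ through that point, $\tau\{\hth(z)\}=\tau\{\hth(\sigma(s(z)))\}$ on a neighborhood. This is the output of Algorithm~1.
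\end{proof}

\section{Proof of Proposition~\ref{prop:tight}}

The left side of the $a$th equation increases strictly from $0$ to $\infty$ in $\theta_a$ and equals one at zero. By induction the root is unique and has positive coordinates. The Jacobian is triangular with a positive diagonal. Put
\[
u_0=1,\qquad u_{2a-1}=\hP_2\exp(u_{2a-2}\zeta^{(a)}),\qquad u_{2a}=\hth_a .
\]
Let $k(t)=2$ for odd $t$ and $k(t)=1$ for even $t$. Then $u_t$ is a function of $u_{t-1}$ and of column $\lceil t/2\rceil$ of the data at site $k(t)$. Posting $u_t$ in round $t$ gives the upper bound.

Denote the entries of that column by $\xi_{ti}$. The column is not used by $u_1,\dots,u_{t-1}$. For a direction $v$ supported on it, $du_t(v)$ is therefore a nonzero multiple of
\begin{equation}\label{eq:expsum}
\sum_iv_i\exp(\omega_t\xi_{ti}),
\end{equation}
where $\omega_t=u_{t-1}$ for odd $t$ and $\omega_t=u_t$ for even $t$. With the data of site $k(t)$ fixed, $\omega_t$ is a continuous and strictly increasing function of $u_{t-1}$.

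Suppose that a protocol has $r_k<n_k$ for both sites. Let $M^t$ be its transcript after $t$ rounds, adding empty rounds if necessary. Shrink so that all relevant ranks are constant and the entries within each column are distinct. We claim that, for $t=1,\dots,2p$,
\[
du_t\ \text{does not vanish on }V_{k(t)}(M^{t-1}).
\]
This is clear for $t=1$. Assume it for some $t<2p$, and put $k=k(t+1)$. Move along a level set of $(z_k,M^{t-1})$, whose tangent space is $V_{k(t)}(M^{t-1})$. By the induction hypothesis, the values of $u_t$, and hence those of $\omega_{t+1}$, include an interval. By Lemma~\ref{lem:rect}(b), the subspace $V_k(M^t)$ stays fixed along this level set.

Since $r_k<n_k$, this subspace contains some $v\ne0$ supported on the column used by $u_{t+1}$. If the claim failed at $t+1$, it would fail throughout the box. The sum \eqref{eq:expsum} with index $t+1$ would then vanish for an interval of values of $\omega_{t+1}$. This contradicts the linear independence of exponentials with distinct rates.

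The claim for $t=2p$ shows that $d\hth_p$ does not vanish on $\ker dM^{2p-1}$. So $2p-1$ rounds do not determine $\hth_p$. \qed

\section{Proof of Theorem~\ref{thm:gap}}

Let $\psi$ be an $\R^p$-valued real analytic function on $\Theta'\times\cZ$, where $\Theta'\subset\R^p$ is open and $\cZ\subset\R^\nu$ is connected and open. Call $(\zeta_1,\dots,\zeta_n)$ \emph{$m$-distinguishing} if every function
\[
u=\sum_{l=1}^m\lambda_l^T\psi(\vartheta_l,\cdot),\qquad\lambda_l\in\R^p,\ \vartheta_l\in\Theta',
\]
whose gradient vanishes at all the $\zeta_i$ is constant on $\cZ$. The property concerns all $\vartheta_l$ at once, so it applies to points that depend on the data.

\begin{lemma}\label{lem:dist}
If $n>2pm$, then Lebesgue almost every point of $\cZ^n$ is $m$-distinguishing.
\end{lemma}

\begin{proof}
Write $u=u_\omega$, where $\omega=(\lambda_l,\vartheta_l)_{l\le m}$ ranges over an open subset of $\R^{2pm}$. Suppose that $u_\omega$ is not constant and that $\nabla u_\omega(\zeta_i)=0$ for all $i$. By analyticity and connectedness, the gradient vanishes to finite order at each $\zeta_i$. So there are multi-indices $\alpha_i$ and coordinates $j_i$ with
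\[
\partial^{\alpha_i}u_\omega(\zeta_i)=0,\qquad\partial_{j_i}\partial^{\alpha_i}u_\omega(\zeta_i)\ne0,\qquad i=1,\dots,n .
\]
For fixed $(\alpha_i,j_i)_i$, these conditions define a submanifold of codimension $n$ in the space of $(\omega,\zeta_1,\dots,\zeta_n)$. Its dimension is $2pm+n\nu-n<n\nu$, so its projection to $\cZ^n$ is a null set. There are only countably many choices of $(\alpha_i,j_i)_i$.
\end{proof}

\begin{lemma}[From one sample size to all]\label{lem:transfer}
Under Assumption~\ref{as:an}, suppose that a calibration protocol with $m_k$ steps at site $k$, and with balls contained in $\Theta$, returns $\tau(\hth)$ on a nonempty open set $O$ of data with $\hP\in\cP$. Suppose that $n_k>2p(m_k+1)$ for all $k$. Then for some $z^\circ\in O$, the protocol returns $\tau(\theta(Q))$ for all $Q$ in a neighborhood of the empirical distributions of $z^\circ$.
\end{lemma}

\begin{proof}
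Let $S_k(z)$ be the list consisting of $\hth(z)$ and the $m_k$ roots posted by site $k$. Its entries are $C^1$ in $z$. Let $W_k(z)$ be the span, modulo constants, of the components of $\psi_k(\vartheta,\cdot)$ for $\vartheta\in S_k(z)$.

Linear independence modulo constants is witnessed by values at finitely many points, so it persists under small changes of $z$. For each $k$ in turn, restrict to a neighborhood of a point where $\dim W_k$ is largest. We may then assume that a fixed selection $u_k(\cdot\,;z)$ of these components is a basis of $W_k(z)$ throughout $O$. By Lemma~\ref{lem:dist}, choose $z^\circ\in O$ such that each $z_k^\circ$ is $(m_k+1)$-distinguishing. Let $P^\circ$ be its tuple of empirical distributions.

Define $\Gamma=(\Gamma_1,\dots,\Gamma_K)$ by
\[
\Gamma_k(z,Q)=\frac1{n_k}\sum_{i=1}^{n_k}u_k(\zeta_{ki};z)-Q_ku_k(\cdot\,;z).
\]
Both $\Gamma$ and $\partial_z\Gamma$ are jointly continuous, because $Q_k\psi_k$ varies continuously in $C^1(\bar\Theta)$. Also $\Gamma(z^\circ,P^\circ)=0$. At $(z^\circ,P^\circ)$, the derivatives taken through the second argument of $u_k$ cancel between the two terms. So $\partial_z\Gamma$ is block diagonal there, with $k$th block
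\[
n_k^{-1}\bigl(\partial_\zeta u_k(\zeta^\circ_{k1};z^\circ),\dots,\partial_\zeta u_k(\zeta^\circ_{kn_k};z^\circ)\bigr).
\]
Each block has full row rank. Otherwise a nontrivial combination of the basis functions would have zero gradient at every record, and would therefore be constant.

Restrict $z$ to an affine subspace through $z^\circ$ on which this derivative is invertible. The implicit function theorem with the continuous parameter $Q$ gives, for each $Q$ near $P^\circ$, a data set $z=z(Q)\in O$ with $\Gamma(z,Q)=0$. Moreover, $z(Q)\to z^\circ$ as $Q\to P^\circ$. Since $u_k$ is a basis modulo constants and both measures have mass one,
\begin{equation}\label{eq:match}
Q_k\psi_k(\vartheta,\cdot)=A_k(\vartheta,z_k)\quad\text{for all }\vartheta\in S_k(z)\text{ and all }k .
\end{equation}

At $P^\circ$ each calibration equation has a unique, interior and regular root in its ball. This property is stable under perturbations that are small in $C^1$, so the protocol is well defined for $Q$ near $P^\circ$. By \eqref{eq:match} and induction on the rounds, the roots posted on input $z(Q)$ also solve the equations on input $Q$. The two transcripts therefore coincide. Summing \eqref{eq:match} over $k$ at $\vartheta=\hth(z)$ shows that $\theta(Q)=\hth(z)$. Hence the output on $Q$ is $\tau(\theta(Q))$.
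\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
By definition, $\delta(Q)\le\delta(P)$ for all $Q$ near $P$. On any nonempty open subset of $\cP$, the function $\delta$ attains its minimum, and it is constant near a minimizer. The set on which $\delta$ is locally constant is thus open and dense. Take $P$ in this set and a neighborhood $\cN$ on which $\delta$ is constant. If $\delta(P)<\infty$, take $\cN$ small enough that the protocol defining $\delta(P)$ is valid on it. Statement (1) follows, since $\hP\to P$ almost surely.

For (2), suppose that such a protocol has $R<\delta(P)$ rounds and $n_k>2p(r_k+1)$ for all $k$. Theorem~\ref{thm:main} gives a calibration protocol, lossless on a smaller open set, with at most $\min(R,2p)$ rounds and $m_k\le r_k$ steps at site $k$. Its balls can be taken inside $\Theta$. Lemma~\ref{lem:transfer} then gives $P^\circ\in\cN$ with
\[
\delta(P^\circ)\le\min(R,2p)<\delta(P).
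\]
This contradicts the constancy of $\delta$ on $\cN$.
\end{proof}

\section{Proof of Theorem~\ref{thm:br}}

Write $g(x)=(1,x^T)^T$. The \emph{slope} of a vector in $\R^q$ means its last $d$ coordinates.

\begin{lemma}\label{lem:ind}
Let $f$ be real analytic on $\R$ and not a polynomial. Say that $(\beta_1,\dots,\beta_m)$ is \emph{free} if $\sum_l\lambda_l^Tg\,f(\beta_l^Tg)$ is constant on $\R^d$ only when all $\lambda_l=0$.
\begin{enumerate}[label=(\alph*)]
\item A single $\beta$ with nonzero slope is free.
\item For every $m$, the free tuples are dense in $(\R^q)^m$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose that $\lambda^Tg\,f(\beta^Tg)\equiv c$ with $\lambda\ne0$. Both factors are nonzero analytic functions, so $c\ne0$. The affine function $\lambda^Tg$ then has no zeros and must be constant. This forces $f$ to be constant, a contradiction.

(b) Let $W$ be a finite-dimensional subspace of $L^2([0,1]^d)$. We first show that, for some $\beta$, the $q$ components of $g\,f(\beta^Tg)$ are independent modulo $W$. Suppose not. No derivative of $f$ vanishes identically, so we can choose $a$ with $f_N=f^{(N)}(a)/N!\ne0$ for all $N$.

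Project the components of $g(x)f(a+tx_1)$ onto $W^\perp$. Their Gram matrix is analytic in $t$ and is singular for every $t$. It thus has a kernel vector over the field of real meromorphic germs at $0$. Multiplying by a power of $t$ gives an analytic kernel vector $\lambda(t)$ with $\lambda(0)\ne0$. Hence $\lambda(t)^Tg(x)f(a+tx_1)\in W$ for small $t$. Write $\lambda(t)^Tg=\sum_j\ell_jt^j$ with affine functions $\ell_j$ and $\ell_0\ne0$. The Taylor coefficients in $t$,
\[
\sum_{j=0}^N\ell_j(x)f_{N-j}x_1^{N-j},\qquad N=0,1,\dots,
\]
are polynomials that lie in $W$, so their degrees are bounded.

If $\ell_0$ were not constant, the $N$th coefficient would have degree $N+1$. We may therefore take $\ell_0=1$. Let $c$ be the coefficient of $x_1$ in $\ell_1$. The coefficient of $x_1^N$ in the $N$th polynomial is $f_N+cf_{N-1}$, and it must vanish for large $N$. So $(1+cw)f(a+w)$ is a polynomial in $w$. Since $f$ is analytic on all of $\R$, this polynomial is divisible by $1+cw$. Then $f$ is a polynomial, a contradiction.

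Start with $W$ equal to the constants and apply this fact $m$ times, enlarging $W$ each time. This produces one free tuple. The Gram determinant of the constant function and the $mq$ components is analytic in the tuple and is not identically zero. It is therefore nonzero on a dense set.
\end{proof}

\begin{proof}[Proof of statement (1)]
Site 2 posts its $\binom{d+e}{e}-1$ sample moments of degrees $1,\dots,e$. They determine $\hP_2h_m(\beta^Tg)$ for every $\beta$. Site 1 then knows the function $L$, solves \eqref{eq:br} as a pooled analysis would, and posts $\hat\mu$.
\end{proof}

For the lower bounds, put $\theta=(\beta,\gamma)$ and $p=2q$. Equations \eqref{eq:br} have the form \eqref{eq:ee} with $A_k=\hP_k\psi_k$, where
\[
\psi_1=\kappa\begin{pmatrix}-h_w(\gamma^Tg)h_m'(\beta^Tg)g\\ h_w'(\gamma^Tg)\{y-h_m(\beta^Tg)\}g\end{pmatrix},\qquad
\psi_2=\begin{pmatrix}h_m'(\beta^Tg)g\\0\end{pmatrix}.
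\]
The matrix $J$ is the Hessian of $L$.

Let $r=\max(r_1,r_2)$, and suppose that \eqref{eq:lb} fails, so that $n_*>2p(r+1)$. By Lemma~\ref{lem:dist}, every box contains a data set that is $(r+1)$-distinguishing at both sites. For binary outcomes we apply the lemma separately to the two outcome groups at site 1. For such data, any $\theta_0,\dots,\theta_r$, and any $\lambda_l=(\lambda_l',\lambda_l'')\in\R^q\times\R^q$,
\begin{align}
\sum_l\lambda_l^TD_2(\theta_l,z_2)=0&\ \Longrightarrow\ \sum_l(\lambda_l')^Tg\,h_m'(\beta_l^Tg)\text{ is constant},\label{eq:imp2}\\
\sum_l\lambda_l^TD_1(\theta_l,z_1)=0&\ \Longrightarrow\ \sum_l(\lambda_l'')^Tg\,h_w'(\gamma_l^Tg)\text{ is constant}.\label{eq:imp1}
\end{align}
Indeed, each premise says that $u=\sum_l\lambda_l^T\psi_k(\theta_l,\cdot)$ has zero gradient at all records of site $k$. This gives \eqref{eq:imp2} directly. For \eqref{eq:imp1}, both $u(\cdot,1)$ and $u(\cdot,0)$ are constant, and their difference is $\kappa$ times the displayed sum.

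\begin{proof}[Proof of statement (2)]
Regard each posted value as a separate round, and let $M^t$ consist of the first $t$ values. Say that site 2 is \emph{opaque} at time $t$ if $F_2(M^t)=\R^q\oplus0$. Say that site 1 is opaque at time $t$ if $F_1(M^t)\supset0\oplus\R^q$. After shrinking, each of these properties holds everywhere on the box or nowhere. Fix distinguishing data $z$ in the box. All level sets below pass through $z$.

\emph{Step 1: some site is opaque at time $0$.} Suppose that $\hat\beta$ and $\hat\gamma$ both have slope zero. Then $h_m'(\hat\beta^Tg)$ is a constant, which is nonzero because the mixed block is nonsingular. The equation $\partial_\beta L=0$ then forces $\hP_1X=\hP_2X$. We may choose $z$ so that this equality fails, and hence one of the slopes is nonzero.

If $\hat\beta$ has nonzero slope, \eqref{eq:imp2} and Lemma~\ref{lem:ind}(a) show that every $\lambda$ annihilating $F_2(M^0)$ has $\lambda'=0$. So site 2 is opaque. If $\hat\gamma$ has nonzero slope, \eqref{eq:imp1} shows in the same way that every $\lambda$ annihilating $F_1(M^0)$ has $\lambda''=0$. So site 1 is opaque.

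\emph{Step 2: if site 1 is opaque at time $t$, so is site 2.} By \eqref{eq:image}, the image of $d\hth$ along the level set of $(z_2,M^t)$ contains
\[
J^{-1}(0\oplus\R^q)=\{(b,c):J_{\beta\beta}b+J_{\beta\gamma}c=0\}.
\]
Since $J_{\beta\gamma}$ is nonsingular, this space projects onto all $b\in\R^q$. The values of $\hat\beta$ on the level set therefore contain an open set. By Lemma~\ref{lem:ind}(b), we can choose $r+1$ points of the level set whose estimates $\theta_l=(\beta_l,\gamma_l)$ make $(\beta_0,\dots,\beta_r)$ free for $f=h_m'$.

Suppose that site 2 is not opaque. At each chosen point there is then a $\lambda_l$ with $\lambda_l'\ne0$ such that $\lambda_l^TD_2(\theta_l,z_2)$ annihilates $V_2(M^t)$. By Lemma~\ref{lem:rect}, this subspace is the same at all the points and has codimension at most $r$. The $r+1$ covectors are thus linearly dependent. By \eqref{eq:imp2}, this contradicts freeness.

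\emph{Step 3: if site 2 is opaque at time $t$, so is site 1.} Along the level set of $(z_1,M^t)$, the image of $d\hth$ is
\[
J^{-1}(\R^q\oplus0)=\{(b,c):J_{\gamma\beta}b+J_{\gamma\gamma}c=0\},
\]
which projects onto all $c\in\R^q$. Choose $r+1$ points of this level set such that $(\gamma_0,\dots,\gamma_r)$ is free for $f=h_w'$. If site 1 were not opaque, each point would give a $\lambda_l$ with $\lambda_l''\ne0$ such that $\lambda_l^TD_1(\theta_l,z_1)$ annihilates the common subspace $V_1(M^t)$. These covectors would be linearly dependent. By \eqref{eq:imp1}, this again contradicts freeness.

\emph{Step 4: conclusion.} By Steps 1--3, both sites are opaque at time $0$. A posted value changes $V_k$ only for its sender. The other site therefore remains opaque, and by Step 2 or 3 so does the sender. By induction, both sites are opaque for the full transcript $M$.

Since $\partial_\theta L=0$ at $\hth$, the derivative of $\hat\mu$ with respect to $z_2$ is $\partial_{z_2}\hP_2h_m(\beta^Tg)$, evaluated at $\beta=\hat\beta$. By losslessness it vanishes on $V_2(M)$. Along the level set of $(z_2,M)$ this subspace is fixed, while the values of $\hat\beta$ contain a neighborhood of $\hat\beta(z)$, as in Step 2. Hence
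\[
\{\partial_{z_2}\hP_2h_m(\beta^Tg)\}v=0\quad\text{for all }v\in V_2(M)\text{ and all }\beta\text{ near }\hat\beta(z).
\]
Differentiating in $\beta$ gives $F_2(M)=0$. This contradicts the opacity of site 2.
\end{proof}

\begin{proof}[Proof of statement (3)]
Shrink so that the transcript $M$ has constant rank, and fix distinguishing data $z_1$. In a one-round protocol, $V_1(M)$ depends only on $z_1$. With $b$ the slope of $\hat\gamma$, the equation $\partial_\beta L=0$ gives
\[
\hP_2X=\hP_1(Xe^{b^TX})/\hP_1e^{b^TX}.
\]
As $z_2$ varies, $b$ therefore takes infinitely many values. Choose $r+1$ values of $z_2$ whose estimates $\theta_l=(\beta_l,\gamma_l)$ give distinct nonzero values of $b$.

Since $\partial_\theta L=0$, the derivative of $\hat\mu$ in $z_1$ at the $l$th point is that of $\kappa\hP_1\{e^{\gamma_l^Tg}(Y-\beta_l^Tg)\}$ with $\theta_l$ fixed. It equals $\lambda^TD_1(\theta_l,z_1)$, where $\lambda'=0$ and $\lambda''=(1,0,\dots,0)^T$. By losslessness, these $r+1$ covectors annihilate $V_1(M)$, so they are linearly dependent. By \eqref{eq:imp1}, a nontrivial combination of the functions $e^{\gamma_l^Tg}$ is constant. This is impossible for distinct nonzero slopes.
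\end{proof}

\end{document}
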